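# Sparse Gaussian Mixture Detection: Storage Limits of Exactly Mergeable Tests

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many bits must be stored to detect a sparse Gaussian mixture from $n$ samples, with signal fraction $n^{-\beta}$ and $\frac12<\beta<1$. We allow every test, randomized or not, whose state is built like a histogram by a commutative and associative merge. For known noise variance, we find the exact detection boundary under a budget of $b\log_2 n$ bits. One counter attains it adaptively, and $b=\frac12$ recovers the unconstrained boundary. If the variance is known only up to a fixed factor $1+\Delta>1$, the unconstrained boundary is adaptively attainable if and only if the budget grows faster than $\log n$. Coming uniformly within $\gamma$ of that boundary takes $b^*\log_2 n$ bits, where $b^*\sim\frac16\sqrt{\Delta/\gamma}$ as $\Delta\to0$ and $\gamma/\Delta\to0$. For fixed $\Delta>0$ and small $\gamma$, histograms of quantized data are optimal in this class up to a constant factor in storage.**

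***Index Terms*—Sparse mixture, detection boundary, quantization, mergeable summary, space complexity, noise uncertainty**

## I. Introduction

A few of $n$ Gaussian measurements may carry a weak positive signal, and we must decide whether any do. The signal strength at which this becomes possible is known [2], [3]. Higher Criticism reaches this detection boundary without being told the strength or the sparsity [3].

Ligo, Moustakides and Veeravalli [1] showed that a histogram suffices. Their test reaches the boundary when its number $M$ of quantizer levels tends to infinity, and leaves a gap when $M$ is fixed. Histograms suit sensor networks because they are small and can be combined in any order. This raises two questions:

1) How much storage does a test with this merging property need?
2) Is an unbounded number of counters necessary, or is it an artifact of quantization?

The answers depend on whether the noise level is known exactly. If it is, one weighted counter with about $\frac12\log_2 n$ bits reaches the whole boundary, and we find the exact boundary for every smaller budget.

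Our main result is that any fixed uncertainty in the noise level, a standard concern in detection [4], changes this answer. No exactly mergeable summary with $O(\log n)$ bits then reaches the boundary. With $b\log_2 n$ bits the best uniform gap is of order $b^{-2}$ for large $b$, which is the order that a histogram achieves. We also find the sharp constant for small uncertainty. The converse assumes only that merging is commutative and associative. The results are stated in Sec. III and compared with earlier work in Sec. III-A.

## II. Problem Formulation

Let $Z_i\sim\mathcal N(0,1)$ and $A_i\sim\mathrm{Bernoulli}(\epsilon_n)$, $1\le i\le n$, be independent. The hypotheses are

$$\mathsf H_{0,n}:\ X_i=\sigma Z_i,\qquad \mathsf H_{1,n}:\ X_i=\sigma(Z_i+\mu_nA_i),\tag{1}$$

where $\epsilon_n=n^{-\beta}$, $\mu_n=\sqrt{2r\log n}$, $\frac12<\beta<1$ and $r>0$. The precision $\tau=\sigma^{-2}$ is known to lie in $[1,1+\Delta]$. The model of [1] is the case $\Delta=0$.

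**Definition.** An (exactly) *mergeable test with $B$ bits* consists of a commutative monoid $(\mathcal S,\oplus)$ with $|\mathcal S|\le2^B$, an encoder $\phi$ and a rule $\delta:\mathcal S\to\{0,1\}$. Its decision is

$$\delta\big(\phi(X_1)\oplus\cdots\oplus\phi(X_n)\big).$$

The encoder may use an independent private seed for each sample. The whole test may depend on $n$ and on a shared seed independent of the data. Seeds are not counted as storage.

Examples include histograms, modular or saturating sums, and quantized top-$k$ lists. Any streaming algorithm whose update maps commute is also covered, since its reachable states form such a monoid.

The false alarm and miss probabilities $\mathsf P_{\rm FA},\mathsf P_{\rm MD}$ are averaged over the seeds. A sequence of tests is *consistent at* $(\tau,\beta,r)$ if both tend to zero there.

Our constructions use one building block. A *profile* is a continuous, strictly increasing function $\psi:[y_0,y_1]\to[0,\infty)$, where $0\le y_0\le y_1\le1$. With $y(x)=x^2/(2\log n)$, define

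$$w(x)=\operatorname{sgn}(x)\,\mathbb 1_{\{y(x)\ge y_0\}}\big\lceil n^{\psi(\min\{y(x),y_1\})/2}\big\rceil,\qquad D_n=\sum_{i=1}^n w(X_i).\tag{2}$$

When $y_0=y_1$ and $\psi=0$, this is a signed version of the threshold count in [1]. The *variance exponent* and the *loss* of the profile are

$$V(\tau)=1+\max_{y_0\le y\le y_1}[\psi(y)-\tau y],\qquad \ell(\tau,y)=V(\tau)-1-\psi(y)+\tau y.$$

The *counter with profile $\psi$* stores $D_n$ modulo a prime. The shared seed draws this prime uniformly from the primes in $[N,2N]$, where $N=n^{V(1)/2}\log^3n$. The counter decides $\mathsf H_{0,n}$ exactly when $D_n$ is congruent to an integer of magnitude at most $T_n=n^{V(\hat\tau)/2}\log n$.

Here $\hat\tau=1$ if $\Delta=0$. Otherwise we spend $\log_2(n+1)$ further bits counting the samples with $|X_i|\le1$, and choose the $\hat\tau\in[1,1+\Delta]$ whose expected null count is closest. Since $\epsilon_n\le n^{-1/2}$, Chebyshev's inequality gives $|\hat\tau-\tau|\le1/\log n$ with probability tending to one. This holds under both hypotheses, uniformly in $\tau$.

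Throughout, $\log$ is the natural logarithm and

$$g=g(\beta,r)=1-2\beta+2r.$$

## III. Main Results

The benchmark is the boundary without a storage constraint.

**Theorem 1** ([2], [3]). *Let $\sigma$ be known, and set*

$$r_{\rm crit}(\beta)=\begin{cases}\beta-\frac12,&\frac12<\beta<\frac34,\\ (1-\sqrt{1-\beta})^2,&\frac34\le\beta<1.\end{cases}$$

*Consistent tests exist if $r>r_{\rm crit}(\beta)$. If $r<r_{\rm crit}(\beta)$, every sequence of tests has $\mathsf P_{\rm FA}+\mathsf P_{\rm MD}\to1$.*

The next lemma describes what one counter can detect.

**Lemma 1.** *Apart from $\hat\tau$, the counter with profile $\psi$ uses $\frac12V(1)\log_2n+O(\log\log n)$ bits, and $\mathsf P_{\rm FA}\to0$ uniformly in $\tau$. Suppose that for some $y\in[y_0,y_1]$ the number $s=\sqrt{\tau y}$ lies in $(0,1]$ and*

$$(s-2\sqrt r)^2+\ell(\tau,y)<g(\beta,r).\tag{3}$$

*Then the counter is consistent at $(\tau,\beta,r')$ for every $r'\ge r$.*

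*Proof:* See the Appendix. ∎

For a known noise level, one such counter is optimal at every budget.

**Theorem 2.** *Let $\Delta=0$ and $0\le b\le\frac12$. Define*

$$r_b(\beta)=\begin{cases}\big(\sqrt{1-2b}-\sqrt{1-b-\beta}\big)^2,&\beta<\frac34-\frac b2,\\ r_{\rm crit}(\beta),&\beta\ge\frac34-\frac b2.\end{cases}$$

*1) One counter with $b\log_2n+O(\log\log n)$ bits, not depending on $(\beta,r)$, is consistent whenever $r>r_b(\beta)$.*

*2) If $r<r_b(\beta)$, all mergeable tests with at most $(b+o(1))\log_2n$ bits satisfy $\liminf(\mathsf P_{\rm FA}+\mathsf P_{\rm MD})\ge1$, even if they are designed for $(\beta,r)$.*

*Proof:* See the Appendix. ∎

Thus reaching $r_{\rm crit}(\beta)$ at a given $\beta<\frac34$ costs $(\frac32-2\beta)\log_2n$ bits to first order. With $o(\log n)$ bits, no mergeable test improves on the boundary $(1-\sqrt{1-\beta})^2$ of the one-bit Max test [3].

We now let the noise level be uncertain. Call a sequence of tests *$\gamma$-adaptive* if it is consistent at every $(\tau,\beta,r)$ with

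$$1\le\tau\le1+\Delta,\qquad r\ge r_{\rm crit}(\beta)+\gamma.$$

Let $b^*(\Delta,\gamma)$ be the infimum of those $b$ for which $\gamma$-adaptive mergeable tests with at most $(b+o(1))\log_2n$ bits exist.

**Theorem 3.**

*1) There are absolute constants $C_1,C_2,\gamma_0>0$ such that, for $0\le\Delta\le1$ and $0<\gamma\le\gamma_0$,*

$$C_1\big(1+\sqrt{\Delta/\gamma}\big)\le b^*(\Delta,\gamma)\le C_2\big(1+\sqrt{\Delta/\gamma}\big).$$

*2) As $\Delta\to0$ and $\gamma/\Delta\to0$,*

$$b^*(\Delta,\gamma)=\Big(\frac16+o(1)\Big)\sqrt{\frac\Delta\gamma}.$$

*3) Fix any $\Delta>0$. There is a sequence of mergeable tests with $B_n$ bits that is consistent for all $\tau\in[1,1+\Delta]$, all $\beta\in(\frac12,1)$ and all $r>r_{\rm crit}(\beta)$ if and only if $B_n/\log n\to\infty$.*

*The lower bounds hold even if the final rule $\delta$ is told $(\tau,\beta,r)$.*

*Proof:* See the Appendix. ∎

Any single triple above the boundary needs at most $\frac12\log_2 n$ bits, so the growth in Theorem 3 is entirely a price of adaptation. For small $\Delta$ and large $b$, the best uniform gap is about $\Delta/(36b^2)$.

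Histograms achieve the optimal order. Take $M\ge\sqrt{1+\Delta}$ signed threshold counts at $y=(i/M)^2$, $1\le i\le M$, together with the Max test described in the proof of Theorem 3. The Max test covers all $r>r_{\rm crit}(\beta)$ except some with $\beta<\frac34$ and $r<\frac14$. For these, one of the thresholds has $0<s\le1$, $(s-2\sqrt r)^2\le(1+\Delta)/M^2$ and zero loss. By Lemma 1 the test is $\gamma$-adaptive for $\gamma=(1+\Delta)/M^2$, using $O(M\log n)$ bits. For fixed $\Delta>0$ this matches Theorem 3 up to a factor depending on $\Delta$, since $b^*$ is nondecreasing in $\Delta$.

The converse rests on two ideas. First, we merge the summary of a small sample with independent noise and average the decision. The result is a function of the summary that is nearly a linear statistic of the small sample. Second, we build one small sample that could be part of a null sample at many different noise levels. Its summary must reveal many linear statistics at once, each at many scales, and so it has large entropy.

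### A. Comparison to Related Work

The closest work is [1], which gives the histogram test for known variance and proves no lower bound on storage. Hu, Huang, Chen and Chan [5] showed that a single additive score, containing the inverse square root of the $p$-value, adaptively reaches $r_{\rm crit}$ for a known null. The weight used for Theorem 2 is of that type. What is new there is the exact bit count and its converse. Using symmetry to center a statistic under an unknown null follows Arias-Castro and Wang [6]. Reduction modulo a random prime is the fingerprinting device of [7].

Testing with finite memory goes back to Hellman and Cover [8]; see the survey [9]. Their time-invariant machines need a number of states inversely proportional to the bias being tested, and Theorem 2 shows the same scaling. Time-varying programs can need far fewer states [10]. Memory bounds for planted structure in high-dimensional samples appear in [11]. We know of no earlier result in which an unknown scale forces superlogarithmic storage for (1).

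Exact merging is a real restriction. An order-dependent algorithm could locate $\tau$ from the first half of the sample and tune its counters for the second half. Our definition is also stricter than the mergeability of [12], which asks only that an error guarantee survive merging. Order-invariant algorithms that support deletions are known to be linear sketches [13], [14]. Those arguments use group structure, whereas our monoids need not allow cancellation and need only work on random data. The layering in our converse borrows superposition and successive decoding from [15].

## IV. Numerical Illustration

The table evaluates the asymptotic formula for $r_b(\beta)$. It does not report simulations.

| $\beta$ | $b=0$ | $b=0.1$ | $b=0.2$ | $b=0.3$ | $b=0.4$ |
|---|---|---|---|---|---|
| 0.55 | 0.108 | 0.092 | 0.075 | 0.060 | 0.050 |
| 0.60 | 0.135 | 0.120 | 0.107 | 0.100 | 0.100 |
| 0.65 | 0.167 | 0.156 | 0.150 | 0.150 | 0.150 |

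The case $\beta=0.55$, $r=0.1$ simulated in [1] has critical budget exactly $b=0.05$.

## V. Conclusions

For exactly mergeable tests, a growing number of counters is unnecessary when the noise level is known. Under any fixed uncertainty in that level, superlogarithmic storage is unavoidable, and quantization gives the optimal order of tradeoff between storage and distance to the boundary.

Two questions remain open. We have the sharp constant only as $\Delta\to0$. We also do not know whether the converse extends to algorithms whose state may depend on the arrival order but whose decision must be correct for every order.

## Appendix

**Proof of Lemma 1:** The bit count is $\log_2(2N)$. The weight $w$ is odd and nondecreasing. The null density is proportional to $n^{-\tau y(x)}$, and the null probability of $y(X)>y_1$ is at most $n^{-\tau y_1}$. Hence, under the null, $D_n$ has mean zero and variance $O(n^{V(\tau)}\sqrt{\log n})$. Since $V$ is 1-Lipschitz, $T_n$ is within a constant factor of $n^{V(\tau)/2}\log n$ with probability tending to one. Chebyshev's inequality gives $\mathsf P_{\rm FA}\to0$ uniformly in $\tau$.

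Couple the hypotheses through the same $Z_i$. Adding the signal can only increase each term of $D_n$, and the increase is monotone in $r$. Consider the indices with $A_i=1$ and $0\le Z_i+\mu_n-s\sqrt{2\log n}\le1$. Their number is binomial with mean $n^{q+o(1)}$, where

$$2q=2-2\beta-2(s-\sqrt r)^2=1-s^2+g-(s-2\sqrt r)^2>0.$$

Let $x_n=\sqrt{2y\log n}$. At these indices $X_i\ge x_n$, so $w(X_i)\ge n^{\psi(y)/2}$. Also $\sigma Z_i\le c'x_n$ for a constant $c'\in(0,1)$. The value $w(c'x_n)$ is either zero or $o(n^{\psi(y)/2})$, because $\psi$ is strictly increasing. The signal therefore raises $D_n$ by at least $n^{q+\psi(y)/2-o(1)}$ with probability tending to one. By (3),

$$2q+\psi(y)-V(\tau)=g-(s-2\sqrt r)^2-\ell(\tau,y)>0.$$

So $D_n>T_n$ with probability tending to one, at $r$ and at every $r'\ge r$.

When $D_n>T_n$, a miss requires the prime to divide one of $O(N/\log^2n)$ nonzero integers of size $n^{O(1)}$. Each has $O(\log n/\log N)$ prime factors in $[N,2N]$, and this interval contains $\Omega(N/\log N)$ primes. The conditional miss probability is thus $O(1/\log n)$. ∎

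**Tools for the converses.** We use three standard facts.

- *Hoeffding decomposition* [16]. A square-integrable function $F$ of independent variables is an orthogonal sum $\sum_\Gamma F_\Gamma$. Here $F_\Gamma$ depends only on the coordinates in $\Gamma$ and has mean zero in each of them.
- *Efron–Stein inequality* [16]. $\operatorname{Var}F\le\sum_i\mathsf E(F-\mathsf E_iF)^2$, where $\mathsf E_i$ averages over coordinate $i$.
- *Littlewood–Offord–Erdős inequality* [17]. Suppose a weighted sum of independent fair signs has at least $m$ weights of magnitude at least $u$. Then it falls in any given half-open interval of length $2u$ with probability at most $m^{-1/2}$.

Fix the shared seed for each $n$, and regard each private seed as part of its sample. Let $P_\tau$ and $G$ be the resulting laws of a noise sample and a signal sample. Limits are taken along subsequences of $n$.

Put $n'=\lceil n/2\rceil$. For $f:\mathcal S\to[0,1]$ and i.i.d. $X_i\sim P_\tau$, define

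$$F=f\big(\phi(X_1)\oplus\cdots\oplus\phi(X_{n'})\big),\qquad a(x)=\mathsf E[F\mid X_1=x]-\mathsf EF.$$

The first-order Hoeffding terms of $F$ are the $a(X_i)$, so

$$n'\int a^2\,dP_\tau\le\operatorname{Var}F\le\tfrac14.\tag{4}$$

A *witness with parameters* $(\tau,y,\kappa,\rho)$ consists of a function $f$, a set $E$ and a number $h>0$ for each $n$, such that:

- $h\le a<2h$ on $E$, and $nh^2\to\infty$;
- $y(x)\to y$ uniformly on $E$;
- $nP_\tau(E)=n^{\rho+o(1)}$ and $nP_\tau(E)h^2=n^{-\kappa+o(1)}$.

By (4), $\kappa\ge0$.

**Lemma 2.** *Suppose $1-\mathsf P_{\rm FA}-\mathsf P_{\rm MD}\ge\theta>0$ at $(\tau,\beta,r)$ along a subsequence. Along a further subsequence there is a witness with $y=s^2/\tau$, for a real number $s$ satisfying*

$$\rho\le1-s^2,\qquad \rho-\kappa\ge2(\beta+r-2s\sqrt r)=1-s^2-g+(s-2\sqrt r)^2.\tag{5}$$

*In particular, $(s-2\sqrt r)^2\le g$, $\kappa\le g$ and $\rho\ge1-s^2-g$.*

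*Proof:* Let $u_j$ be the probability of deciding 1 on $j$ signal samples and $n-j$ noise samples. With $R\sim\mathrm{Bin}(n,\epsilon_n)$,

$$\theta\le\sum_{j<n}\mathsf P(R>j)(u_{j+1}-u_j).$$

The weights sum to $n\epsilon_n$, and the terms with $j\ge n/4$ contribute $o(1)$. So some $j<n/4$ has $u_{j+1}-u_j\ge\theta n^{\beta-1}/2$.

For a state in $\mathcal S$, let $f$ be the probability of deciding 1 after merging it with $j$ signal samples and $n-n'-j$ noise samples. Then $\int a\,dG=u_{j+1}-u_j$ and $|a|\le1$.

Discard the points with $a<\theta n^{\beta-1}/8$. Also discard those with $|\sqrt\tau x-\mu_n|>\sqrt{2\log n}$, whose $G$-probability is at most $1/n$. The remaining points are covered by $O(\log^{3/2}n)$ sets

$$E=\{h\le a<2h,\ \ k\le\sqrt\tau x<k+1\},\qquad \theta n^{\beta-1}/8\le h\le 1.$$

One of these has $hG(E)\ge n^{\beta-1-o(1)}$. Moreover $nh^2\to\infty$, since $\beta>\frac12$.

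Pass to a subsequence on which $k/\sqrt{2\log n}\to s$. On $E$ we have $dG/dP_\tau=n^{2s\sqrt r-r+o(1)}$, and $P_\tau(E)\le n^{-s^2+o(1)}$. Both $h$ and $P_\tau(E)$ lie between $n^{-O(1)}$ and 1, so $\rho$ and $\kappa$ exist along a further subsequence. Finally,

$$hG(E)=n^{(\rho-\kappa)/2-1+2s\sqrt r-r+o(1)},$$

which gives (5). ∎

The next lemma converts witnesses into entropy.

**Lemma 3.** *Fix $\eta>0$ and an integer $T\ge1$. To each $c\in\{1,\dots,T\}$ assign a real number $z_c$ and a witness with parameters $(\tau_c,y_c,\kappa_c,\rho_c)$. All witnesses refer to the same monoid and encoder, and repetitions are allowed. Put*

$$z(c',c)=z_{c'}+(\tau_{c'}-\tau_c)y_{c'}.$$

*Assume the following for every $c$.*

*(i) For $c'>c$, $z(c',c)\ge z_c+\eta$ if the two witnesses are the same, and $z(c',c)\ge z_c+\kappa_c+\eta$ otherwise.*

*(ii) For every $c'$, $z(c',c)\ge\kappa_c+\eta$.*

*(iii) $z_c\le\rho_c-\eta$.*

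*Then $\log|\mathcal S|\ge(T\eta/2-o(1))\log n$.*

*Proof:* *Step 1: a sample compatible with every null.* Let $\nu_0$ be the law of a uniform point of $[-1,1]$ with a fresh seed. Then $\nu_0\le CP_{\tau_c}$ for all $c$ and a constant $C$. Set

$$\pi_c=n^{-z_c}P_{\tau_c}(E_c),\qquad \nu_c=\tfrac12P_{\tau_c}(\cdot\mid E_c)+\tfrac12\nu_0.$$

On $E_{c'}$ we have $dP_{\tau_{c'}}/dP_{\tau_c}=n^{-(\tau_{c'}-\tau_c)y_{c'}+o(1)}$. This bounds the first half of $\pi_{c'}\nu_{c'}$. On integration it gives $\pi_{c'}\le n^{-z(c',c)+o(1)}$, which bounds the second half. Thus, as measures,

$$\pi_{c'}\nu_{c'}\le n^{-z(c',c)+o(1)}P_{\tau_c}.\tag{6}$$

By (ii), $\pi_0:=1-\sum_{c\ge1}\pi_c\to1$.

Independently for each $i\le n'$, draw a label $L_i\in\{0,\dots,T\}$ with law $\pi$. If $L_i=c\ge1$, draw independently $x_i^+\sim P_{\tau_c}(\cdot\mid E_c)$, $x_i^-\sim\nu_0$ and a fair sign $\xi_i$. Set $X_i=x_i^{\xi_i}$ and

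$$S=\bigoplus_{i:L_i\ne0}\phi(X_i).$$

Let $\mathcal W$ record all labels and all pairs $x_i^\pm$, and let $\Xi_c$ list the signs with label $c$. The chain rule gives

$$\log|\mathcal S|\ge\sum_{c=1}^T I(S;\Xi_c\mid\mathcal W,\Xi_{<c}).\tag{7}$$

We show that each term is at least $(\eta/2-o(1))\log n$. Fix $c$, write $P=P_{\tau_c}$, and let $F,a,h$ belong to its witness.

*Step 2: linearization.* Let $\nu=\sum_{c'\ge1}\pi_{c'}\nu_{c'}$. By (6), (ii) and (i),

$$\nu\le tP,\qquad \sum_{c'\ge c}\pi_{c'}\nu_{c'}\le t'P,\qquad t=n^{-\kappa_c-\eta+o(1)},\quad t'=n^{-z_c+o(1)}.$$

For $L_i=0$, draw $X_i$ from the probability measure $(P-\nu)/\pi_0$. Then $X_1,\dots,X_{n'}$ are i.i.d. with law $P$.

Let $O_i=(L_i,x_i^\pm,\xi_i)$, consisting of the label alone when $L_i=0$. Put $\bar F=\mathsf E[F\mid O_1,\dots,O_{n'}]$. Since $\oplus$ is commutative and associative, $\bar F$ is a function of $S$ and the number of zero labels. Hence

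$$\hat W=\bar F-\mathsf E[\bar F\mid\mathcal W,\Xi_{<c}]$$

is a function of $(S,\mathcal W,\Xi_{<c})$.

On mean-zero functions $u\in L^2(P)$, define

$$\mathcal Ku=\mathsf E[u(X_i)\mid O_i],\qquad \mathcal Du=\mathbb 1_{\{L_i\ge c\}}\,\xi_i\,\frac{u(x_i^+)-u(x_i^-)}2.$$

Both images have mean zero. For large $n$,

$$\|\mathcal Ku\|^2=\int u^2d\nu+\frac1{\pi_0}\Big(\int u\,d\nu\Big)^2\le2t\|u\|^2,\qquad \|\mathcal Du\|^2\le t'\|u\|^2.$$

We have $\bar F=\sum_\Gamma\mathcal K^{\otimes\Gamma}F_\Gamma$. The terms with $|\Gamma|=1$ contribute $\sum_{c'\ge c}W_{c'}$ to $\hat W$, where

$$W_{c'}=\sum_{i:L_i=c'}\xi_i\,\frac{a(x_i^+)-a(x_i^-)}2.$$

For the terms with $|\Gamma|\ge2$, apply Efron–Stein to the signs with label at least $c$, conditionally on $(\mathcal W,\Xi_{<c})$. Subtracting the average over the $i$th such sign removes the terms with $i\notin\Gamma$. In the other terms it replaces the $i$th factor $\mathcal K$ by $\mathcal D$. For fixed $i$, the resulting terms are orthogonal in the unconditional $L^2$ space. The higher-order contribution to $\hat W$ therefore has second moment at most

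$$\sum_{|\Gamma|\ge2}|\Gamma|\,t'(2t)^{|\Gamma|-1}\|F_\Gamma\|^2\le4tt'\operatorname{Var}F\le n^{-z_c-\kappa_c-\eta+o(1)}.$$

*Step 3: interference.* For $c'>c$, we have $\mathsf EW_{c'}^2\le n'\pi_{c'}\int a^2d\nu_{c'}$. If the two witnesses differ, (4) and (6) bound this by $n^{-z(c',c)+o(1)}$. If they are the same, then $\int a^2d\nu_{c'}\le2h^2+O(1/n)=O(h^2)$, which gives the bound $n^{-z_{c'}-\kappa_c+o(1)}$. By (i) and Step 2,

$$\mathsf E(\hat W-W_c)^2\le\zeta^2,\qquad \zeta=n^{-(z_c+\kappa_c+\eta)/2+o(1)}.\tag{8}$$

Since $h=n^{-(\rho_c+\kappa_c)/2+o(1)}$, condition (iii) lets us take $\zeta\ge h$.

*Step 4: entropy.* By (4), $\nu_0(a>h/2)=O(1/(nh^2))\to0$. Also $m:=n'\pi_c/2=n^{\rho_c-z_c+o(1)}\to\infty$. So, with probability $1-o(1)$ over $\mathcal W$, at least $m$ weights in $W_c$ are at least $h/4$.

Let $Y=\lfloor W_c/\zeta\rfloor$. On this event, the Littlewood–Offord–Erdős inequality bounds every conditional point probability of $Y$ by

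$$\frac{3\zeta}{h\sqrt m}=n^{-\eta/2+o(1)}.$$

Hence $H(Y\mid\mathcal W,\Xi_{<c})\ge(\eta/2-o(1))\log n$.

By (8), the integer $Y-\lfloor\hat W/\zeta\rfloor$ has mean absolute value at most 2, and so has bounded entropy. Thus $H(Y\mid S,\mathcal W,\Xi_{<c})=O(1)$. As $Y$ is a function of $(\mathcal W,\Xi_c)$, the $c$th term of (7) is at least $(\eta/2-o(1))\log n$. ∎

**Proof of Theorem 2:** Put $s_0=\sqrt{1-2b}$.

For part 1, use $\psi(y)=y-s_0^2$ on $[s_0^2,1]$. Then $V(1)=2b$ and the loss vanishes, so (3) becomes

$$(s-\sqrt r)^2<\tfrac12(1+s^2)-\beta.$$

Let $s$ be the point of $[s_0,1]$ nearest to $2\sqrt{\beta-1/2}$. The right side is then positive, and substitution shows that

$$\sqrt{r_b(\beta)}=s-\sqrt{\tfrac12(1+s^2)-\beta}.$$

Thus (3) holds for all $r$ slightly above $r_b(\beta)$. Lemma 1 covers these and all larger values.

For part 2, Theorem 1 handles $\beta\ge\frac34-\frac b2$. For smaller $\beta$, write $d(s)=\beta+r-2s\sqrt r$. The assumption $r<r_b(\beta)$ gives $2\sqrt r<s_0$ and $d(s_0)>b$. By the identity in (5), the latter means $(s_0-2\sqrt r)^2>g$.

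Suppose the error sum stays below some $1-\theta<1$ along a subsequence. Fix shared seeds that preserve this, and take the witness of Lemma 2. If $\rho>\kappa$, apply Lemma 3 with that witness repeated, using

$$z_c=\kappa+c\eta,\qquad T=\lfloor(\rho-\kappa)/\eta\rfloor-1.$$

Letting $\eta\to0$ gives $b\ge(\rho-\kappa)/2$. This also holds trivially when $\rho\le\kappa$.

By (5), $d(s)\le b<d(s_0)$, so $s>s_0>2\sqrt r$. Then $(s-2\sqrt r)^2>g$, contradicting Lemma 2. ∎

**Proof of Theorem 3:** We prove a general upper bound and a general lower bound, and then deduce the three parts.

*Upper bound.* We run several mergeable tests in parallel and decide $\mathsf H_{1,n}$ if any of them does.

The first is a Max test. It stores $\max_i\lfloor X_i\rfloor$, clipped to $[0,\lceil\log n\rceil]$, and compares it with $\sqrt{2\log n/\hat\tau}+1$. It uses $O(\log\log n)$ bits and has $\mathsf P_{\rm FA}\to0$ uniformly in $\tau$. The largest signal sample is $\sigma(\sqrt r+\sqrt{1-\beta}+o(1))\sqrt{2\log n}$ in probability, so this test is consistent when $r>(1-\sqrt{1-\beta})^2$.

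All remaining alternatives have $\beta<\frac34$, $r<\frac14$ and $g\ge2\gamma$. Put $y=4r/\tau\in(0,1)$. By Lemma 1, it suffices to provide a counter whose domain contains $y$ and for which $\ell(\tau,y)<2\gamma$.

Consider the profiles

$$\psi(y)=y-y_0+k\log(y/y_0)\quad\text{on }[y_0,1],$$

with $\psi(y)=y$ when $k=y_0=0$. Let $v=(\tau-1)y\le\Delta y$. For $k=0$ the loss equals $v$, so this counter alone suffices when $\Delta=0$. For $k,v>0$, maximizing over all positive arguments gives

$$\ell(\tau,y)\le v-k-k\log(v/k)\le2(\sqrt v-\sqrt k)^2\max\{1,k/v\}.\tag{9}$$

The second inequality is Taylor's theorem for $x^2-1-2\log x$ about $x=1$, evaluated at $x=\sqrt{v/k}$.

For $\Delta>0$, fix an integer $J\ge1$ and set $\lambda=2\sqrt\gamma/(1+1/J)$. Use those of the following counters that have $y_0\le1$:

- $k=i\gamma$ and $y_0=k/\Delta$, for integers $0\le i\le4J^2$;
- $k=(j+\frac12)^2\lambda^2$ and $y_0=j^2\lambda^2/\Delta$, for integers $j\ge J$.

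If $v<4J^2\gamma$, take $i=\lfloor v/\gamma\rfloor$. The loss is at most $v-k<\gamma$. Otherwise take $j=\lfloor\sqrt v/\lambda\rfloor\ge J$. By (9), the loss is at most $\frac12\lambda^2(1+\frac1{2J})^2<2\gamma$. In both cases $y_0\le v/\Delta\le y$, so the combined test is $\gamma$-adaptive.

Every counter has $k\le\frac94\Delta y_0$, and therefore

$$V(1)=1-y_0+k\log(1/y_0)\le1-y_0+\Delta.$$

With $\Lambda=\sqrt\Delta/\lambda$, we have $\sum_{1\le j\le\Lambda}(1-j^2/\Lambda^2+\Delta)\le\Lambda(\frac23+\Delta)$. Adding the first family and the estimate $\hat\tau$ gives

$$b^*(\Delta,\gamma)\le\Big(1+\frac1J\Big)\Big(\frac16+\frac\Delta4\Big)\sqrt{\frac\Delta\gamma}+\frac{(4J^2+1)(1+\Delta)}2+1.\tag{10}$$

*Lower bound.* Let $\Delta>0$. Take $\gamma$-adaptive tests with $B_n$ bits, and work along a subsequence realizing $\liminf B_n/\log_2n$. Set $g=2\gamma$ and $\chi=2\Delta+5\sqrt g$. Let $J\ge2$ be an integer with $2\chi J<1$.

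For $1\le i<J$, define

$$U_i=1-\frac iJ,\qquad K_i=\Big\lfloor\sqrt{\frac{\Delta U_i}{2g}}-\frac{3\Delta}{2\sqrt g}\Big\rfloor,$$

and omit any $i$ with $K_i<1$. Squaring shows that $2gK_i^2+6\Delta\sqrt g\,K_i<\Delta U_i$, that is,

$$\frac\Delta{K_i}\Big(\frac{U_i}{K_i}-6\sqrt g\Big)>2g.\tag{11}$$

For $1\le j\le K_i$, consider the alternatives

$$\tau_{ij}=1+\frac{j\Delta}{K_i},\qquad r_{ij}=\frac{\tau_{ij}}4\cdot\frac{jU_i}{K_i},\qquad \beta_{ij}=\frac12+r_{ij}-\gamma.$$

By (11) and $\Delta<1/J$, we have $\gamma<r_{ij}<\frac14$. Thus $\frac12<\beta_{ij}<\frac34$ and $r_{ij}=r_{\rm crit}(\beta_{ij})+\gamma$.

There are finitely many of these alternatives. For large $n$ we can therefore fix a shared seed with error sum at most $\frac12$ at all of them. Lemma 2 gives witnesses for all of them along a common subsequence. This step allows a different rule $\delta$ for each alternative. Since $|s-2\sqrt{r_{ij}}|\le\sqrt g$ implies $|s^2-4r_{ij}|\le3\sqrt g$, the witnesses satisfy

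$$\Big|y_{ij}-\frac{jU_i}{K_i}\Big|\le3\sqrt g,\qquad 0\le y_{ij}\le1,\qquad \kappa_{ij}\le g,\qquad \rho_{ij}\ge\frac iJ-\Delta-4\sqrt g.\tag{12}$$

Fix $i$ and suppress it. Define offsets

$$\omega_1=0,\qquad \omega_{j+1}=\omega_j-\frac\Delta K\cdot\frac{y_j+y_{j+1}}2,$$

which lie in $[-\Delta,0]$. By (11) and (12), $y_{j+1}-y_j>2gK/\Delta$. Hence, for $j'\ne j$,

$$\omega_{j'}-\omega_j+(\tau_{j'}-\tau_j)y_{j'}=\frac\Delta K\sum_{l=\min(j,j')}^{\max(j,j')-1}\Big|y_{j'}-\frac{y_l+y_{l+1}}2\Big|>g.\tag{13}$$

Choose $0<\eta\le g$ so that the left side is at least $g+\eta$ for every $i$ and all $j'\ne j$.

We apply Lemma 3 to the triples $c=(i,l,j)$ in lexicographic order, where $l$ runs over the integers with $0\le l\le(1/J-2\chi)/\eta$. The triple $c$ receives witness $(i,j)$ and

$$z_c=\frac{i-1}J+\chi+l\eta+\omega_{ij}.$$

For any $c=(i,l,j)$ and $c'=(i',l',j')$,

$$z_c\le\frac iJ-\chi,\qquad z(c',c)\ge\frac{i'-1}J+5\sqrt g.$$

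Together with (12), these give (ii), (iii), and (i) for $i'>i$. Now let $i'=i$ and $c'>c$. If $j'\ne j$, then (i) follows from $l'\ge l$ and (13). If $j'=j$, the witnesses coincide and $l'>l$, so (i) holds again.

The number $T$ of triples satisfies $T\eta\ge(1/J-2\chi)\sum_i\max\{K_i,0\}$. Moreover,

$$K_i\ge\frac12\sqrt{\frac\Delta\gamma}\big(\sqrt{U_i}-3\sqrt\Delta\big)-1,\qquad \frac1J\sum_{i=1}^{J-1}\sqrt{U_i}\ge\frac23-\frac1J.$$

Lemma 3 therefore yields

$$\liminf_{n\to\infty}\frac{B_n}{\log_2n}\ge(1-2\chi J)\Big[\frac14\sqrt{\frac\Delta\gamma}\Big(\frac23-\frac1J-3\sqrt\Delta\Big)-\frac12\Big].\tag{14}$$

*Part 1.* The upper bound is (10) with $J=1$. For the lower bound, let $\gamma_0=10^{-5}$. Shrinking the interval of precisions can only decrease $b^*$. We may therefore use (14) with $J=4$ and with $\Delta'=\min\{\Delta,1/400\}\ge\Delta/400$ in place of $\Delta$. This gives

$$b^*\ge\frac1{32}\sqrt{\Delta'/\gamma}-\frac14.$$

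Theorem 2 also gives $b^*\ge\frac14$, since $r_{1/4}(0.55)>0.06>r_{\rm crit}(0.55)+\gamma_0$. These two bounds prove the claim.

*Part 2.* Divide (10) and (14) by $\sqrt{\Delta/\gamma}$. Let $\Delta\to0$ and $\gamma/\Delta\to0$ with $J$ fixed, so that $\chi\to0$. Then let $J\to\infty$. Both bounds tend to $\frac16$.

*Part 3.* Tests consistent on the whole region are $\gamma$-adaptive for every $\gamma>0$. Apply (14) with $J=4$ and $\Delta'=\min\{\Delta,1/400\}$, and let $\gamma\to0$. This forces $B_n/\log n\to\infty$.

Conversely, suppose $B_n/\log n\to\infty$. For each fixed $m$, the construction with $\gamma=1/m$ uses $O(\log n)$ bits and has $\mathsf P_{\rm FA}\to0$ uniformly in $\tau$. Run the constructions for all $m\le m_n$ in parallel. If $m_n\to\infty$ slowly enough, the total storage is at most $B_n$ for large $n$, and the total false alarm probability tends to zero. Every alternative with $r>r_{\rm crit}(\beta)$ is detected by the construction for some fixed $m$. ∎
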